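\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{dfn}[theorem]{Definition}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rs}{\mathsf{s}}
\newcommand{\rp}{\mathsf{p}}
\newcommand{\rqq}{\mathsf{q}}
\newcommand{\rh}{\mathsf{h}}
\newcommand{\rd}{\mathsf{d}}
\newcommand{\cp}{\mathrm{copy}}
\newcommand{\Goal}{\mathrm{Goal}}
\newcommand{\Bit}{\mathrm{Bit}}
\newcommand{\Chain}{\mathrm{Chain}}

\begin{document}

\title{Lower Bounds for Encoding Relations by Digraphs\\ with a Weak Near Unanimity Polymorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every relation with a weak near unanimity (weak NU) polymorphism can be defined by a gadget over a digraph that has one too. The construction used by Feder, Kinne, Murali and Rafiey spends a vertex on every tuple of the relation. We ask how small the digraph can be when the domain is fixed and gadgets of any size are allowed, provided that they preserve the set of solutions. We give one ternary weak NU operation on four elements whose invariant relations of arity $r$ need, in the worst case, $r^{1/2-o(1)}$ vertices. They need $2^{r^{1/2-o(1)}}$ vertices if the digraph is to retain weak NU polymorphisms of all arities at least three. Both bounds are unconditional. If $\E$ requires nondeterministic circuits of exponential size, both improve to $2^{r^{1-o(1)}}$, against an upper bound of $O(r4^r)$. In particular, and with no assumption, no finite template with a weak NU polymorphism pp-interprets all of these relations.
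\end{abstract}

\section{Introduction}

We write $V(H)$ for the vertex set of a digraph $H$ and $|H|$ for its size. A \emph{homomorphism} from $G$ to $H$ is a map $V(G)\to V(H)$ that sends arcs to arcs, and $HOM(H)$ is the problem of deciding whether an input $G$ has one. A \emph{polymorphism} of $H$ is a homomorphism from a power $H^k$ to $H$. More generally, a polymorphism of a relation is an operation that preserves it when applied coordinatewise. An operation $w$ of arity at least two is a \emph{weak NU} if it is \emph{idempotent}, meaning $w(a,\dots,a)=a$, and
\[
w(a,b,\dots,b)=w(b,a,b,\dots,b)=\dots=w(b,\dots,b,a).
\]

Bulatov \cite{Bul} and Zhuk \cite{Zhuk} proved that a weak NU polymorphism makes a constraint satisfaction problem (CSP) tractable. Feder, Kinne, Murali and Rafiey \cite{FKMR} approach this theorem through digraphs, and state a running time of $O(|G|^4|H|^{k+4})$ when $H$ has a weak NU of arity $k$. (Willard \cite{Wil} refuted an earlier version of their algorithm. We use neither version.) Digraphs are enough because relations can be translated into them. Section 2.2 of \cite{FKMR} turns a relation $R\subseteq A^r$ with a weak NU into a digraph with a weak NU, by joining each element of $A$ to each tuple of $R$ with an oriented path. This translation goes back to Feder and Vardi \cite{FV}, and in this form to Bul\'in, Deli\'c, Jackson and Niven \cite{BDJN}. It produces $\Theta(r|A||R|)$ vertices. We ask how far this can be reduced.

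\begin{dfn}[encoding]\label{def:enc}
A relation $S\subseteq V(H)^r$ is \emph{definable} in $H$ if there is a digraph $Q$, with some vertices pinned to vertices of $H$, and there are $x_1,\dots,x_r\in V(Q)$, such that $S$ consists of the tuples $(g(x_1),\dots,g(x_r))$ for the homomorphisms $g:Q\to H$ that respect the pins.

The digraph $H$ \emph{encodes} $R\subseteq A^r$ if there are $D\subseteq V(H)$ and a surjection $\eta:D\to A$ such that $\eta^{-1}(R)\subseteq D^r$ and $\{(u,v)\in D^2:\eta(u)=\eta(v)\}$ are definable in $H$.
\end{dfn}

This is a one-dimensional primitive positive (pp) interpretation with parameters. The size of the gadget $Q$ is not restricted. The translation above is an encoding in which $\eta$ is the identity.

There are good reasons to hope for a bound that depends on $|A|$ alone. If $H$ need not have a weak NU, a single digraph encodes every relation on $A$, since the ternary relations on $A$ define all others. A single digraph \emph{with} a weak NU encodes all the relations preserved by a given near unanimity operation \cite{BP}, by a given Maltsev or edge operation \cite{AMM}, or by a given weak NU on two elements \cite{Sch}. In each of these cases finitely many relations with a common weak NU define the rest, and only those have to be translated.

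We show that this fails on four elements. From now on $T=\{0,1,2\}$, $A=T\cup\{\bot\}$, and
\[
\phi(a,b,c)=\begin{cases}
\text{the repeated value}&\text{if $a,b,c\in T$ are not pairwise distinct,}\\
\bot&\text{otherwise.}
\end{cases}
\]
This operation is symmetric and idempotent, so it is a weak NU. Let $N(r)$ be the least number such that every nonempty relation of arity at most $r$ preserved by $\phi$ is encoded by some digraph that has a weak NU polymorphism and at most $N(r)$ vertices. The digraph may depend on the relation. Its weak NU may have any arity and need not extend $\phi$.

Define $N^*(r)$ in the same way for digraphs with weak NU polymorphisms of \emph{all} arities $k\ge3$. These are the digraphs for which $(2,3)$-consistency, the preprocessing step of \cite{FKMR}, already decides all instances with pinned vertices. The translation above gives $N(r)\le N^*(r)=O(r4^r)$; see Section \ref{sec:ex}. Let $\E$ denote deterministic time $2^{O(n)}$. We prove the following lower bounds.

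\begin{theorem}\label{thm:main}
As $r\to\infty$:
\begin{enumerate}
\item[(a)] $N(r)\ge r^{1/2-o(1)}$.
\item[(b)] $N^*(r)\ge 2^{r^{1/2-o(1)}}$.
\item[(c)] If some language in $\E$ requires nondeterministic circuits of size $2^{\Omega(n)}$ at all large input lengths $n$, then $N(r)\ge 2^{r^{1-o(1)}}$.
\end{enumerate}
\end{theorem}

The hypothesis in (c) is a standard one in derandomization \cite{MV}. Under it, the logarithm of the worst-case size of the known translation is optimal up to a factor $r^{o(1)}$. Without an assumption we do not obtain a superpolynomial bound on $N(r)$. Part (a) does suffice to exclude a universal template, even one that is not a digraph.

\begin{corollary}\label{cor:main}
Let $\mathbb B$ be a finite structure with finitely many relations and a weak NU polymorphism. Then for some nonempty relation $R$ preserved by $\phi$, the structure $(A;R)$ has no pp-interpretation with parameters in $\mathbb B$, of any dimension.
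\end{corollary}

These results concern translations that preserve the set of solutions. They say nothing about reductions that preserve only satisfiability, such as general pp-constructions.

We know of no earlier lower bound for such encodings that grows with the arity over a fixed domain. It would not be enough to show that the relations are not defined by finitely many of them. The clauses $\neg x_1\vee\dots\vee\neg x_r$ have that property, yet ternary Horn clauses define them all. An encoding may moreover use new elements, with an arbitrary tractable structure on them.

Two related limitations are known. Kazda \cite{Kaz} showed that Maltsev digraphs have a majority polymorphism, so translations into digraphs cannot always retain a Maltsev polymorphism. Kazda, Mayr and Zhuk \cite{KMZ} found small \emph{promise} templates for which every tractable structure sandwiched between the two sides is large.

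The work closest to our construction is Kozik's finite algebra with an EXPTIME-complete composition problem \cite{Koz}; see also Shriner \cite{Shr}. We need a hardness result of this kind that survives when $\phi$ is replaced by any weak NU of the encoding digraph. The use of an absorbing element to kill illegal computations is familiar from McKenzie \cite{McK} and from \cite{Koz}. We also use the indicator construction \cite{JCG} and perfect hash codes \cite{KM}.

\paragraph{Very High Level View}
The lower bound comes from the tractability of the encoding digraph. Suppose that $R$ is generated under $\phi$ by $m$ tuples, and that $H$ encodes $R$. A membership question about $R$ then becomes a list homomorphism problem from $H^m$ to $H$, however large the gadget for $R$ may be. We construct relations of nearly linear arity, with only $m=O(\log n)$ generators, for which membership simulates a computation of length $2^{O(n)}$. If $H$ were small, the list homomorphism problem would be a shortcut for this computation. Such a shortcut is excluded by diagonalization in (a), by a monotone circuit lower bound in (b), and by the hypothesis in (c).

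\paragraph{Simulation and Compression}
The relations are built in two steps. The first makes $\phi$ perform derivations in an exponentially large Horn system, starting from exponentially many tuples. The second generates all of these starting tuples from logarithmically many. In both steps, every harmful application of $\phi$ meets three different values in some coordinate and leaves a permanent $\bot$ there.

\section{Necessary Definitions}

For $X\subseteq A^I$, let $\gen X$ be the smallest subset of $A^I$ that contains $X$ and is preserved by $\phi$. Three tuples in $T^I$ are \emph{blocked} if they are pairwise distinct in some coordinate. Since $\phi$ returns $\bot$ whenever an argument is $\bot$, we have the following.

\begin{obs}\label{obs}
If $X\subseteq T^I$, then $\gen X\cap T^I$ is the closure of $X$ under applying $\phi$ to triples that are not blocked.
\end{obs}

Given lists $L(x)\subseteq V(H)$ for $x\in V(G)$, an \emph{$L$-homomorphism} is a homomorphism $g:G\to H$ with $g(x)\in L(x)$ for all $x$. The \emph{$(2,3)$-consistency check} keeps a pair list $L(x,y)$ for all $x,y\in V(G)$. Initially it consists of the pairs $(u,v)$ for which $x\mapsto u$, $y\mapsto v$ is a well-defined partial $L$-homomorphism. A pair $(u,v)$ is deleted if, for some $x'$, no $u'$ satisfies both $(u,u')\in L(x,x')$ and $(u',v)\in L(x',y)$. The check \emph{succeeds} if no pair list is empty when the deletions stop.

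\paragraph{Notation}
We write $\tO(n)$ for $n(\log n)^{O(1)}$. A \emph{monotone family in $\E$} is a sequence of monotone functions $f_n:\{0,1\}^n\to\{0,1\}$ computed by one algorithm in time $2^{O(n)}$.

We use the following four known results.

\begin{theorem}[{\cite[Theorem 1.4, Proposition 3.4, Lemma 3.6]{BDJN}}]\label{thm:bdjn}
For every finite structure $\mathbb B$ with finitely many nonempty relations, there is a digraph in which the domain $B$ and the relations of $\mathbb B$ are definable, and which has a $k$-ary weak NU polymorphism whenever $\mathbb B$ does. For a single relation $R\subseteq B^r$ it has $O(r|B||R|)$ vertices.
\end{theorem}

\begin{theorem}[{Bodirsky \cite[Theorem 1.1]{Bod}}]\label{thm:fpt}
There is a deterministic algorithm that takes two finite structures of total bit length $S$, the second having $d\ge2$ elements and a weak NU polymorphism, and decides in time $d^{O(d)}S^{O(1)}$ whether the first has a homomorphism to the second.
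\end{theorem}

\begin{theorem}[Barto and Kozik \cite{BK}, Barto \cite{Bar}]\label{thm:bw}
Suppose that $H$ has weak NU polymorphisms of all arities $k\ge3$, and that they preserve every list $L(x)$. Then an $L$-homomorphism from $G$ to $H$ exists if and only if the $(2,3)$-consistency check succeeds.
\end{theorem}

\begin{theorem}[Cavalar, Kumar and Rossman \cite{CKR}]\label{thm:ckr}
Some monotone family in $\E$ requires monotone circuits of size $2^{n^{1/2-o(1)}}$.
\end{theorem}

The last family is the explicit function of Harnik and Raz, padded with unused variables so that it is defined for all $n$.

\subsection{Main Procedures}\label{sec:proc}

Fix a monotone family $(f_n)$ in $\E$ and a length $n$. We describe the four stages of the construction here, and prove in Section \ref{sec:proofs} that they work.

\paragraph{The Horn system}
A \emph{Horn system} has \emph{facts}, which are the bit strings of some length $b$, a set of facts called \emph{axioms}, and \emph{rules} $\alpha,\beta\to\gamma$. A rule with one premise has $\alpha=\beta$. The \emph{derivable} facts form the closure of the axioms under the rules.

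Take a one-tape machine that computes $f_n$ in time $2^{O(n)}$, and regard the head and the state as part of the symbol in a cell. We use facts of the form ``on input $x\in\{0,1\}^n$, at time $\tau$, cell $i$ holds symbol $a$'', and similar facts about two adjacent cells. The axioms are the true statements about single cells at time $0$ and about two border cells that the head never reaches. One kind of rule combines two adjacent cells. Another combines such a pair with the next cell and yields the middle cell one step later.

We add facts $\Chain(x,j)$, $\Bit(j)$ and $\Goal$. An accepting cell for the input $x$ yields $\Chain(x,0)$. The remaining rules are
\begin{gather*}
\Chain(x,j-1),\Bit(j)\to\Chain(x,j),\\
\Chain(x,j-1)\to\Chain(x,j)\quad\text{if }x_j=0,\qquad\qquad \Chain(x,n)\to\Goal.
\end{gather*}
For $z\in\{0,1\}^n$, let $\mathcal H_z$ be this system with the further axioms $\Bit(j)$ for all $j$ with $z_j=1$. It derives $\Goal$ exactly when $f_n(x)=1$ for some $x\le z$. By monotonicity,
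\begin{equation}\label{eq:horn}
\mathcal H_z\text{ derives }\Goal\iff f_n(z)=1.
\end{equation}
The facts have length $b=O(n)$. Recognizing axioms and rules takes only comparisons, increments and the selection of a bit, so it can be done by circuits of size $\tO(n)$.

\paragraph{Simulation}
An \emph{item} $\rho$ consists of three facts $\lambda_1,\lambda_2,\lambda_3$, called its \emph{labels}, and one bit giving its kind. Each rule $\alpha,\beta\to\gamma$ gives a \emph{rule item} with labels $\alpha,\beta,\gamma$. Each fact $\gamma$ gives a \emph{copy item} $\cp(\gamma)$ with labels $\gamma,\gamma,\gamma$. So an item is a bit string $\rho_1\cdots\rho_\ell$ with $\ell=3b+1$.

We need words $\mathrm{code}(\rho)$ over $T$ such that the words of any three distinct items are blocked. Choose a prime $q$ with $3\ell<q\le6\ell$, and read $\rho$ as the coefficients of a polynomial of degree less than $\ell$ over $\mathbb F_q$. Three distinct such polynomials take pairwise distinct values at some point. Three distinct values, written in binary, are told apart by two bit positions. Hence it is enough to have one coordinate for every point of $\mathbb F_q$, every two bit positions and every map $\{0,1\}^2\to T$, holding the image of these two bits of the value. The code has length $\tO(n)$. Fast multipoint evaluation \cite[Chapter 10]{GG} computes it by circuits of size $\tO(n)$.

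Every item has five \emph{roles}: $\rs$ (start), $\rp$ and $\rqq$ (the two premise tests), $\rh$ (half done) and $\rd$ (done). In a rule item, $\rp$ \emph{tests} label position $1$ and $\rqq$ tests position $2$. In a copy item, both test position $3$. In either case, if the tested labels are derivable, then so are all three labels. Put
\[
\mathcal B=\bigl\{\{\rs\},\{\rp\},\{\rqq\},\{\rs,\rp,\rh\}\bigr\}.
\]
For an item $\rho$ and a role $\sigma$, the tuple $[\rho,\sigma]\in T^I$ has the following parts.
\begin{itemize}
\item[(A1)] The word $\mathrm{code}(\rho)$.
\item[(A2)] One coordinate for every $i\le\ell$ and all $B_0,B_1\in\mathcal B$. It holds $1+\rho_i$ if $\sigma\in B_{\rho_i}$, and $0$ otherwise.
\item[(A3)] Two coordinates. They hold $(1,0)$ for $\rs$, $(0,1)$ for $\rp$, $(2,2)$ for $\rqq$, and $(0,0)$ for $\rh$ and $\rd$.
\item[(A4)] A block of $b$ coordinates for each $j\in\{1,2,3\}$. It holds $2\cdots2$ if $\sigma$ tests position $j$, and the label $\lambda_j$ otherwise.
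\end{itemize}
Then $|I|=\tO(n)$. Let $X_z$ consist of $[\rho,\rs]$, $[\rho,\rp]$ and $[\rho,\rqq]$ for all items $\rho$, together with $[\cp(\gamma),\rd]$ for all axioms $\gamma$ of $\mathcal H_z$. The target is $x^*=[\cp(\Goal),\rd]$.

\paragraph{Forbidden pairs}
For an index set $J$, let $P=J\times T$. The \emph{indicator} $\chi(y)\in\{0,1\}^P$ of $y\in T^J$ has a $1$ at $(j,a)$ exactly when $y_j=a$. A set $\Pi\subseteq P\times P$ of \emph{forbidden pairs} defines
\[
Y(\Pi)=\{y\in T^J:\text{ no $(p,p')\in\Pi$ has }\chi(y)_p=\chi(y)_{p'}=1\}.
\]
A pair with $p=p'$ forbids a single value.

There is a circuit of size $\tO(n)$ that reads $(\rho,\sigma)$ and accepts if this is one of the pairs listed for $X_{1\cdots1}$. We let it have, for each $i\in I$ and $a\in T$, a wire that says whether $[\rho,\sigma]_i=a$. For each $j\le n$ it also has a wire $e_j$ that says whether $(\rho,\sigma)=(\cp(\Bit(j)),\rd)$. Write the accepting computations as a 3-CNF formula on the wires.

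Let $W$ contain one variable for each wire, with the value $2$ forbidden, and one variable for each clause, whose value points to one of its three literals. Forbid pointing to a false literal. Forbid the value $a$ at $i\in I$ together with the value $0$ on the corresponding wire. Finally, forbid $e_j=1$ for each $j$ with $z_j=0$. These $\tO(n)$ pairs define a subset of $T^{I\cup W}$ whose projection to $I$ is $X_z$.

Now take three disjoint copies $W_1,W_2,W_3$ of $W$, and let $J=I\cup W_1\cup W_2\cup W_3$. For $g\in\{1,2,3\}$, let $\Pi_g^z$ impose the above pairs on $I\cup W_g$ and force the other two copies to be zero. Let $y^*\in T^J$ be $x^*$ extended by zeros. Then
\begin{equation}\label{eq:erase}
x^*\in\gen{X_z}\iff y^*\in\gen{Y(\Pi_1^z)\cup Y(\Pi_2^z)\cup Y(\Pi_3^z)}.
\end{equation}
The implication from right to left follows by projecting to $I$. For the converse, every $x\in X_z$ has an extension in each $Y(\Pi_g^z)$, and $\phi$ maps these three extensions to $x$ extended by zeros.

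\paragraph{Compression}
This procedure takes any three sets $\Pi_1,\Pi_2,\Pi_3$ of forbidden pairs over $J$. It first adds to each of them all pairs $((j,a),(j,a'))$ with $a\ne a'$, which does not change $Y(\Pi_g)$.

There are nine \emph{libraries} $(g,c)$, where $g\in\{1,2,3\}$ is the \emph{group} and $c\in T$. Library $(g,c)$ has a tuple $U_{g,c}(\xi)\in T^K$ for every $\xi\in\{0,1\}^P$. There is also a tuple $\widehat y\in T^K$ for every $y\in T^J$. The coordinate set $K$ and the entries are given by the following table.
\[
\begin{array}{ll|c|l}
&\text{one coordinate for each}&\widehat y&U_{g,c}(\xi)\\ \hline
\text{(B1)}&j\in J&y_j&c\text{ if }\xi_{(j,c)}=1;\text{ else }c+1\bmod 3\\
\text{(B2)}&p\in P,\ c'\in T&\chi(y)_p&2\text{ if }c=c';\text{ else }\xi_p\\
\text{(B3)}&p\in P,\text{ library }\Lambda&2&\xi_p\text{ if }(g,c)=\Lambda;\text{ else }2\\
\text{(B4)}&\Lambda,\Lambda'\text{ in different groups}&0&1\text{ if }(g,c)=\Lambda;\ 2\text{ if }(g,c)=\Lambda';\text{ else }0\\
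\text{(B5)}&\text{group }g',\ (p,p')\in\Pi_{g'}&0&\xi_p\text{ if }(g,c)=(g',0);\ 2\xi_{p'}\text{ if }(g,c)=(g',1);\text{ else }0
\end{array}
\]
Number the elements of $P$ in binary. Let $\Xi\subseteq\{0,1\}^P$ contain the two constant vectors and, for each digit position, the vector of these digits and its complement. The procedure returns
\[
\Gamma=\{U_{g,c}(\xi):(g,c)\text{ a library},\ \xi\in\Xi\}.
\]
We have $|\Gamma|=O(\log|J|)$ and $|K|=O(|J|+|\Pi_1|+|\Pi_2|+|\Pi_3|)$.

\subsection{Examples}\label{sec:ex}

If $a,a'\in\{0,1\}$, then $\phi(a,a',2)$ is $a$ when $a=a'$ and is $\bot$ otherwise. Thus a tuple with a block of $2$'s forces the other two tuples to agree there. This is how (A4) matches a premise, and how (B2) makes three libraries choose the same vector.

Our next example will force a digraph to imitate $\phi$. Let $J_0$ be the set of the $21$ triples in $T^3$ whose entries are not pairwise distinct. Let $\pi_1,\pi_2,\pi_3,\mu\in T^{J_0}$ send each triple to its first, second, third and repeated entry, and put
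\[
R_0=\{\pi_1,\pi_2,\pi_3,\mu\}.
\]
The operation $\phi$ maps any three distinct members of $R_0$ to $\mu$, so it preserves $R_0$.

Finally, for $k\ge3$ put $t_k=x_k$ and $t_i=\phi(x_i,x_i,t_{i+1})$ for $3\le i<k$. The $k$-ary operation $\phi(x_1,x_2,t_3)$ equals $\phi(x_1,x_2,x_3)$ on $T^k$ and equals $\bot$ elsewhere, so it is a weak NU. Every relation preserved by $\phi$ therefore has weak NU polymorphisms of all arities $k\ge3$. Theorem \ref{thm:bdjn} gives $N^*(r)=O(r4^r)$.

\section{Proofs}\label{sec:proofs}

All three bounds follow from one lemma, which we prove in Section \ref{sec:lists}.

\begin{lemma}\label{lem:main}
For every monotone family $(f_n)$ in $\E$ there are nonempty relations $R_n$, $n\ge2$, of arity $\tO(n)$ and preserved by $\phi$, with the following property. Suppose that $H$ has a weak NU polymorphism and encodes $R_n$ by a map $\eta$. Then there are a digraph $G$, and lists $L_z$ for $z\in\{0,1\}^n$, such that:
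\begin{enumerate}
\item There is an $L_z$-homomorphism from $G$ to $H$ if and only if $f_n(z)=1$.
\item Every list is preserved by all idempotent polymorphisms of $H$.
\item For fixed $x$ and $u$, the condition $u\in L_z(x)$ is either always false or a conjunction, possibly empty, of variables $z_j$.
\item One algorithm computes $G$ and $L_z$ from $z,H,\eta$ in time $|H|^{O(\log n)}$. In particular, $|G|\le|H|^{O(\log n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
For a fixed family and large $r$, there is an even $n=r^{1-o(1)}$ such that $R_n$ has arity at most $r$. So it is enough to bound, in terms of $n$, the size of a digraph $H$ that has a weak NU and encodes $R_n$.

(a) Fix a universal machine that simulates every algorithm with polynomial slowdown, and whose programs consist of a description of the algorithm followed by arbitrary data. Run each program of length less than $n$ for $2^n$ steps on each of the $n$ unit vectors in $\{0,1\}^n$, and record which of them it accepts. Fewer than $2^n$ acceptance patterns occur. Let $a\in\{0,1\}^n$ be the first missing pattern, and put
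\[
f_n(z)=\bigvee_{j:\,a_j=1}z_j .
\]
This is a monotone family in $\E$, and no program of length less than $n$ computes $f_n$ within $2^n$ steps.

Suppose that $|H|\le\sqrt n/2$. Then $H$ and $\eta$ can be written with $n/4+O(\sqrt n)$ bits. Consider the program that contains these bits and, on input $z$, builds $G$ and $L_z$, treats the lists as unary relations, and runs the algorithm of Theorem \ref{thm:fpt}. The theorem applies by property 2, and the program computes $f_n$ by property 1. Its length is $n/4+O(\sqrt n)$, and its running time is
\[
|H|^{O(|H|)}\cdot|H|^{O(\log n)}=2^{O(\sqrt n\log n)}.
\]
For large $n$ this is a contradiction. Hence $|H|>\sqrt n/2$.

(b) Take the family of Theorem \ref{thm:ckr}, and let $H$ have weak NU polymorphisms of all arities $k\ge3$. By Theorem \ref{thm:bw} and properties 1 and 2, we have $f_n(z)=1$ exactly when the consistency check succeeds on $L_z$. Let $C^\tau(x,y,u,v)$ say that $(u,v)$ is still in the pair list of $x,y$ after $\tau$ rounds of simultaneous deletions. By property 3, each $C^0(x,y,u,v)$ is a constant or a conjunction of variables $z_j$. Moreover,
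\[
C^{\tau+1}(x,y,u,v)=C^\tau(x,y,u,v)\wedge\bigwedge_{x'}\bigvee_{u'}\bigl(C^\tau(x,x',u,u')\wedge C^\tau(x',y,u',v)\bigr).
\]
The deletions stop by round $\tau=|G|^2|H|^2$, and then $f_n=\bigwedge_{x,y}\bigvee_{u,v}C^\tau(x,y,u,v)$. This is a monotone circuit of size $|H|^{O(\log n)}$. Hence $|H|\ge2^{n^{1/2-o(1)}}$.

(c) Let $M\in\E$ be the hard language. For even $n$, put $f_n(z)=1$ if $z\ge(x,\bar x)$ for some $x\in M$ of length $n/2$, where $\bar x$ is the complement of $x$. For odd $n$ put $f_n=0$. This is a monotone family in $\E$, and $f_n(x,\bar x)=1$ if and only if $x\in M$. A nondeterministic circuit of size $|H|^{O(\log n)}$ can guess a map from $V(G)$ to $V(H)$ and, by property 3, check that it is an $L_{(x,\bar x)}$-homomorphism. So $|H|^{O(\log n)}\ge2^{\Omega(n)}$, that is, $|H|\ge2^{\Omega(n/\log n)}$.
\end{proof}

To see only that $N(r)$ is unbounded, one can use the theorem of Bulatov and Zhuk in place of Theorem \ref{thm:fpt}, since a bounded size leaves finitely many choices of $H$ and its lists.

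\begin{proof}[\bf Proof of Corollary \ref{cor:main}]
An interpretation of $(A;R)$ of dimension $d$ is a surjection $\eta:D\to A$, with $D\subseteq B^d$, such that $\eta^{-1}(R)$ and the kernel of $\eta$ are pp-definable with parameters in $\mathbb B$. Equivalently, both are preserved by the idempotent polymorphisms of $\mathbb B$ \cite{Gei}.

Choose one preimage of each of the four elements of $A$, and replace $D$ by the closure of these four tuples under the idempotent polymorphisms. This is again an interpretation. Two coordinates that agree in all four tuples now agree throughout $D$. By deleting and repeating coordinates we may assume that $d=|B|^4$, whatever $R$ is.

Let $\mathbb B'$ have domain $B^d$ and the following relations: all singletons, the nonempty relations of $\mathbb B$ imposed on first coordinates, and $\{(u,v):u_i=v_j\}$ for all $i,j$. The weak NU of $\mathbb B$, acting coordinatewise, is a polymorphism of $\mathbb B'$. The kernel of $\eta$ and $\eta^{-1}(R)$ are pp-definable in $\mathbb B'$. If every $(A;R)$ were interpretable in $\mathbb B$, the digraph that Theorem \ref{thm:bdjn} gives for $\mathbb B'$ would encode every $R$. Then $N(r)$ would be bounded.
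\end{proof}

\subsection{Correctness Proof for the Simulation}

\begin{lemma}\label{lem:sim}
We have $x^*\in\gen{X_z}$ if and only if $\mathcal H_z$ derives $\Goal$.
\end{lemma}

\begin{proof}
Let $\rho$ be an item. Suppose that $\rho'$ has the same label as $\rho$ at the position that $\rp$ tests in $\rho$, and that $\rho''$ has the same label as $\rho$ at the position that $\rqq$ tests in $\rho$. From (A1)--(A4),
\[
\phi([\rho,\rs],[\rho,\rp],[\rho',\rd])=[\rho,\rh],\qquad
\phi([\rho,\rh],[\rho,\rqq],[\rho'',\rd])=[\rho,\rd].
\]
Let $\rho$ be the item of a rule $\alpha,\beta\to\gamma$. These equations produce $[\rho,\rd]$ from $[\cp(\alpha),\rd]$ and $[\cp(\beta),\rd]$. They then produce $[\cp(\gamma),\rd]$ from $[\rho,\rd]$. By induction, $[\cp(\gamma),\rd]\in\gen{X_z}$ for every derivable $\gamma$.

For the converse, call $[\rho,\sigma]$ \emph{sound} in the following cases:
\begin{itemize}
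\item $\sigma\in\{\rs,\rp,\rqq\}$;
\item $\sigma=\rh$ and the label tested by $\rp$ is derivable;
\item $\sigma=\rd$ and all three labels are derivable.
\end{itemize}
This is well defined, since (A1) and (A2) determine $\rho$ and $\sigma$. All members of $X_z$ are sound. By Observation \ref{obs}, it is enough to show that $\phi$ maps three sound tuples that are not blocked to a sound tuple. We may assume that the three are distinct, since otherwise the result is one of them.

By (A1), at least two of them have the same item $\rho$, with roles $\sigma\ne\sigma'$. Call the third \emph{foreign} if its item $\rho'$ differs from $\rho$. A foreign tuple has role $\rd$. Otherwise, choose $i$ with $\rho_i\ne\rho'_i$, choose $B_{\rho_i}\in\mathcal B$ containing exactly one of $\sigma,\sigma'$, and choose $B_{\rho'_i}\in\mathcal B$ containing the foreign role. This coordinate of (A2) blocks the triple. So each role other than $\rd$ occurs at most once. Part (A3) now shows that $\rqq$ does not occur together with $\rs$ or with $\rp$.

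We claim that the result is $[\rho,\rh]$ if at least two of the roles lie in $\{\rs,\rp,\rh\}$, and is $[\rho,\rd]$ otherwise. This is clear in (A1). In (A2) a foreign tuple is zero. A coordinate where $B_{\rho_i}$ is a singleton therefore gives $0$, and any other coordinate gives $1+\rho_i$ exactly when at least two roles lie in $\{\rs,\rp,\rh\}$. In each coordinate of (A3), at most one entry is nonzero. In block $j$ of (A4), at most one tuple holds $2\cdots2$. Either two tuples of $\rho$ hold $\lambda_j$ there, or the three blocks are $2\cdots2$, $\lambda_j$ and the $j$-th label of the foreign tuple. In the latter case that label equals $\lambda_j$, because the triple is not blocked. The resulting block is $\lambda_j$ in both cases, which proves the claim.

If $[\rho,\rd]$ is one of the three tuples, all labels of $\rho$ are derivable and the result is sound. Otherwise there are two cases.

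\medskip\noindent\textbf{Case 1.} The roles of the tuples of $\rho$ all lie in $\{\rs,\rp,\rh\}$. The result is $[\rho,\rh]$. It is one of the three tuples unless these roles are exactly $\rs$ and $\rp$. In that event the third tuple is foreign and shares the label tested by $\rp$. This label is derivable, since the foreign tuple is sound and has role $\rd$.

\medskip\noindent\textbf{Case 2.} The roles of the tuples of $\rho$ are $\rh$ and $\rqq$. The result is $[\rho,\rd]$. The label tested by $\rp$ is derivable because $[\rho,\rh]$ is sound. The label tested by $\rqq$ is shared with the foreign tuple, so it is derivable too. Hence all labels of $\rho$ are derivable.

\medskip
Thus $x^*\in\gen{X_z}$ implies that $x^*$ is sound, and so $\Goal$ is derivable.
\end{proof}

\subsection{Correctness Proof for the Compression}

\begin{lemma}\label{lem:comp}
Let $\Gamma$ be obtained from $\Pi_1,\Pi_2,\Pi_3$ by compression, and let $Y=Y(\Pi_1)\cup Y(\Pi_2)\cup Y(\Pi_3)$. For every $y\in T^J$, we have $\widehat y\in\gen\Gamma$ if and only if $y\in\gen Y$.
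\end{lemma}

\begin{proof}
We read three facts off the table.
\begin{enumerate}
\item[(i)] Each entry of $U_{g,c}(\xi)$ depends on at most one bit of $\xi$. So three tuples of one library are never blocked, and $\phi$ acts on them by taking the bitwise majority of the vectors $\xi$.
\item[(ii)] The tuples $\widehat y,\widehat{y'},\widehat{y''}$ are blocked exactly when $y,y',y''$ are. If they are not blocked, their image is $\widehat v$, where $v=\phi(y,y',y'')$.
\item[(iii)] Fix $y$ and $g$, and consider the four tuples $\widehat y$ and $U_{g,c}(\chi(y))$ for $c=0,1,2$. In a coordinate (B5) of a pair of $\Pi_g$ that $y$ violates, they hold $0,1,2,0$. In every other coordinate, at most one of them differs from $\widehat y$. (In (B1) it is the one with $c=y_j+1\bmod 3$.) So any three of the four are either blocked or mapped to $\widehat y$, and they are not blocked if $y\in Y(\Pi_g)$.
\end{enumerate}

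On any two positions of $P$, the vectors of $\Xi$ show all four patterns. Their closure under majority is therefore $\{0,1\}^P$, by the argument of Baker and Pixley \cite{BP}: to match a vector on $j\ge3$ positions, take the majority of three vectors that each match it on all but a different one of these positions. By (i), all library tuples lie in $\gen\Gamma$. By (iii), so does $\widehat y$ for $y\in Y$. By (ii), so does $\widehat y$ for $y\in\gen Y\cap T^J$.

For the converse, let $Z$ consist of all library tuples and all $\widehat y$ with $y\in\gen Y\cap T^J$. By (B3), no $\widehat y$ is a library tuple, and by (B1), $\widehat y$ determines $y$. Since $\Gamma\subseteq Z$, it is enough to show that $\phi$ maps three distinct members of $Z$ that are not blocked into $Z$. This holds by (i) if all three are in one library, and by (ii) if none is in a library.

If exactly two are in the same library $\Lambda$, their vectors differ at some $p$, and the coordinate $(p,\Lambda)$ of (B3) blocks the triple. So we may assume that each library occurs at most once. By (B4), all libraries that occur belong to one group $g$, and hence have different values of $c$.

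Say that $U_{g,c}(\xi)$ \emph{carries} $\xi$ and that $\widehat y$ carries $\chi(y)$. If library $(g,c)$ occurs, the coordinates (B2) with $c'=c$ force the other two tuples to carry the same vector. As the tuples are distinct, those two cannot both be of the form $\widehat y$. So at least two libraries occur, and all three tuples carry the same vector $\xi$.

If one of the tuples is $\widehat y$, then $\xi=\chi(y)$, and the result is $\widehat y\in Z$ by (iii). Otherwise the tuples are $U_{g,0}(\xi)$, $U_{g,1}(\xi)$ and $U_{g,2}(\xi)$. For each $j$, some bit $\xi_{(j,c)}$ is $1$, or else (B1) would block the triple. By (B5), no pair $(p,p')\in\Pi_g$ has $\xi_p=\xi_{p'}=1$, and this includes the added pairs $((j,a),(j,a'))$. Thus $\xi=\chi(y)$ for some $y\in Y(\Pi_g)$. By (iii) the result is $\widehat y$, which lies in $Z$.
\end{proof}

\subsection{From Encodings to List Homomorphisms}\label{sec:lists}

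Suppose that $H$ encodes $R$ by $\eta:D\to A$. An idempotent polymorphism $F$ of $H$ preserves every definable relation. In particular it preserves $D$ and the kernel of $\eta$, so it induces an operation $\bar F$ on $A$. Since $F$ preserves $\eta^{-1}(R)$, the operation $\bar F$ preserves $R$ and all projections of $R$.

\begin{lemma}\label{lem:maj}
Suppose that $H$ has a weak NU polymorphism and encodes a relation that has $R_0$ as a projection. Then $H$ has an idempotent ternary polymorphism $\psi$ such that $\bar\psi$ agrees with $\phi$ on every triple in $J_0$.
\end{lemma}

\begin{proof}
For every idempotent ternary polymorphism $\psi$ we have $\bar\psi(\pi_1,\pi_2,\pi_3)\in R_0$, and we need one for which this tuple is $\mu$. Suppose that there is none. As $\{0,1\}^3\subseteq J_0$, every such $\bar\psi$ is then a projection on $\{0,1\}$.

Let $w$ be the operation on $A$ induced by a $k$-ary weak NU of $H$. It preserves $\{0,1\}$, which is the projection of $R_0$ to the coordinate $(0,0,1)$. By idempotence there is an $i$ such that $w$ is $0$ on the word $1^{i-1}0^{k-i+1}$ and is $1$ on $1^i0^{k-i}$. Consider the ternary operation $w(x,\dots,x,y,z,\dots,z)$, with $y$ in position $i$. On $\{0,1\}$ it is a projection that depends on $y$, so it equals $y$. Hence $w$ is $1$ on the $i$-th unit vector, and, being a weak NU, on all unit vectors. But then the ternary operation $w(x,y,z,\dots,z)$ is $1$ at both $(1,0,0)$ and $(0,1,0)$, so it is not a projection. This is a contradiction.
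\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:main}]
Apply the compression to $\Pi_1^z,\Pi_2^z,\Pi_3^z$ with $z=0\cdots0$. Write $\Gamma=\{\gamma_1,\dots,\gamma_m\}\subseteq T^K$ and $t=\widehat{y^*}$. Then $m=O(\log n)$ and $|K|=\tO(n)$. The circuits of Section \ref{sec:proc} can be constructed in time polynomial in $n$, and hence so can $\Gamma$ and $t$. Put
\[
R_n=\gen\Gamma\times R_0 .
\]
This relation is nonempty, is preserved by $\phi$, and has arity $|K|+21$.

Let $K_j\subseteq K$ consist of the three coordinates (B5), one for each group, that forbid $e_j=1$. Given $z$, call a coordinate \emph{active} if it lies in no $K_j$ with $z_j=1$. The restrictions of $\Gamma$ and $t$ to the active coordinates are exactly the generators and the target that compression gives for $\Pi_1^z,\Pi_2^z,\Pi_3^z$. Restriction commutes with generation. So \eqref{eq:horn}, Lemma \ref{lem:sim}, \eqref{eq:erase} and Lemma \ref{lem:comp} give
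\begin{equation}\label{eq:key}
f_n(z)=1\iff\text{some tuple of $\gen\Gamma$ agrees with $t$ on all active coordinates.}
\end{equation}

Now let $H$ and $\eta$ be as in the statement, and let $G=H^m$. Choose $u_a\in\eta^{-1}(a)$ for each $a\in T$. For $i\in K$, let $x_i$ be the vertex $(u_{\gamma_1(i)},\dots,u_{\gamma_m(i)})$ of $G$. Give each vertex $(u,\dots,u)$ the list $\{u\}$, and all other vertices the list $V(H)$. Then, for every active $i$, intersect the list of $x_i$ with $\eta^{-1}(t_i)$. These are the lists $L_z$.

An idempotent polymorphism preserves all singletons and all classes of the kernel of $\eta$, which gives property 2. Properties 3 and 4 follow from the definition of the lists. For property 4, note that $|H|\ge4$, so $|H|^{O(\log n)}$ absorbs every polynomial in $n$. It remains to prove property 1.

An $L_z$-homomorphism is an idempotent $m$-ary polymorphism $F$ of $H$ with $\eta(F(x_i))=t_i$ for all active $i$. The tuple $\bar F(\gamma_1,\dots,\gamma_m)$ then lies in $\gen\Gamma$ and agrees with $t$ on the active coordinates. By \eqref{eq:key}, $f_n(z)=1$.

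Conversely, let $f_n(z)=1$. By \eqref{eq:key}, some term built from $\phi$ maps $\gamma_1,\dots,\gamma_m$ to a tuple that agrees with $t$ on the active coordinates. In an active coordinate no subterm takes the value $\bot$, so $\phi$ is applied there only to triples from $J_0$. Replace each occurrence of $\phi$ in the term by the polymorphism $\psi$ of Lemma \ref{lem:maj}. The result is an idempotent $m$-ary polymorphism $F$ of $H$ with $\eta(F(x_i))=t_i$ for all active $i$, that is, an $L_z$-homomorphism.
\end{proof}

\end{document}
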